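\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Reaching the Asymptotic Region of Averaged Stochastic\\
Gradient Descent with Complex Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One pass of averaged stochastic gradient descent (ASGD) is asymptotically
optimal, but this helps only when the sample is large enough for the asymptotics
to apply. \citet{Xu11} designed a learning rate for which this takes about
$\kappa=M/\lambda_0$ samples on quadratic problems, where $M$ bounds the squared
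norm of the inputs and $\lambda_0$ is the smallest curvature. We ask how many
samples the best learning rate needs when the loss is not quadratic. For linear
prediction with an analytic loss that is strongly convex in the prediction, we
find the answer up to logarithmic factors. For nonnegative learning rates in the
stable range it is $\kappa^2$, and the lower bound holds for all schedules and
averaging weights chosen independently of the data. For complex learning rates it
is $\kappa$. It suffices to multiply a constant rate $\gamma$ by independent
bounded random numbers $W$ with $EW=1$ and $EW^2=EW^3=\cdots=0$. With these rates
the bias of constant rate SGD, ordinarily of order $\gamma$, is of order
$\exp(-c/\sqrt{\gamma M})$. The method runs a single trajectory, evaluates one
gradient per sample, and does not need a correctly specified model.
\end{abstract}

\section{Introduction}

Many learning problems ask for the minimizer $\theta^*\in\R^d$ of an expected
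cost $E\,l(\theta,z)$, given independent samples $z_1,\dots,z_n$. Let
$g(\theta,z)$ be the gradient of $l$. Stochastic gradient descent (SGD) reads each
sample once and computes
\begin{equation}\label{EqSGD}
\theta_t=\theta_{t-1}-\gamma_t\,g(\theta_{t-1},z_t),
\end{equation}
and averaged SGD (ASGD) returns an average $\bar\theta$ of the iterates. Let $A$
be the Hessian of the expected cost at $\theta^*$ and $S$ the covariance of
$g(\theta^*,z)$. By the theorem of \citet{Polyak92}, for slowly decreasing
$\gamma_t$ the error $\sqrt n(\bar\theta-\theta^*)$ has limiting covariance
$A^{-1}SA^{-1}$, as does that of the minimizer of the empirical cost. We say that
$\bar\theta$ is in its \emph{asymptotic region}, with tolerance $\delta$, if
\begin{equation}\label{EqRegion}
n\,E(\bar\theta-\theta^*)(\bar\theta-\theta^*)^T\le A^{-1}SA^{-1}+\delta A^{-1}.
\end{equation}
This implies $nE\|\bar\theta-\theta^*\|_A^2\le\tr(A^{-1}S)+\delta d$. For a
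correctly specified likelihood $S=A$, and (\ref{EqRegion}) says that the error in
every direction is within a factor $1+\delta$ of the Cram\'er--Rao bound.

\citet{Xu11} pointed out that learning rates with the same limit can need very
different amounts of data to approach it. Let $M$ bound the squared norm of the
inputs and let $\lambda_0$ be the smallest curvature. His analysis of quadratic
problems leads to a sample size of order $\kappa=M/\lambda_0$, and for additive
noise it favors a constant rate. For non-quadratic loss he recommends
$\gamma_t=\gamma_0(1+a\gamma_0t)^{-3/4}$, without a corresponding sample size.
This suggests a question. Is there \emph{any} learning rate with which ASGD reaches
its asymptotic region after about $\kappa$ samples on a non-quadratic loss?

Later work has approached the non-quadratic case in three ways. \citet{Bach11} and
\citet{Gadat23} bound the remainder for rates that decay as a power of $t$.
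\citet{Dieuleveut20} show that a constant rate $\gamma$ leaves a bias of order
$\gamma$, and cancel its leading term by Richardson--Romberg extrapolation between
two runs; see also \citet{Sheshukova24}. For finite sums,
\citet{Emmanouilidis26} combine extrapolation with reshuffling and reach order
$\gamma^3$. The third way replaces (\ref{EqSGD}) by another update, using local
quadratic models \citep{Bach13}, variance reduction
\citep{Frostig15,Li22,Jiang26} or acceleration \citep{Chen26}. On the negative
side, \citet{Jain18} and \citet{Jiang26} show that multiplicative noise can delay
ASGD on quadratic problems in which $S$ is far from a multiple of $A$. To our
knowledge, the limits of what the learning rate alone can do against the
non-quadratic part of the loss have not been determined.

We show that the answer depends on which numbers are allowed as learning rates.
With rates in the stable range $[0,2/M]$, order $\kappa^2$ samples are necessary,
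even when $d=2$ and $S=A$. Up to logarithms they are also sufficient. With random
complex rates, $\kappa$ samples are necessary and sufficient up to logarithms, in
any dimension. The reason is that a complex random variable can have mean one while
all its higher powers have mean zero. Such a rate makes the bias of
(\ref{EqSGD}) smaller than every power of $\gamma$, where the extrapolation methods
above gain a fixed power.

Several ingredients have earlier relatives. \citet{Stefanski89} used imaginary
noise to cancel the moments of Gaussian measurement error. Complex time steps are
used to obtain splitting methods of high order \citep{Castella09}, and complex
momentum is used in games \citep{Lorraine22}. \citet{Alpay26} study SGD with
complex parameters and positive rates. \citet{Fang18} multiply the gradients by
nonnegative random weights of mean one, in order to bootstrap ASGD. We have not seen
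complex rates used to remove the bias of SGD.

Throughout, $\Delta_t=\theta_t-\theta^*$ and $\bar\Delta=\bar\theta-\theta^*$.
Symmetric matrices are compared in the positive semi-definite order. We regard
$\Cx^k$ as $\R^{2k}$, with inner product $\langle v,w\rangle=\re v^*w$ and norm
$|v|$, and we put $\|v\|_A^2=\langle v,Av\rangle$. The operator and Frobenius norms
are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|Y\|_{L^q}=(E|Y|^q)^{1/q}$. The longer
proofs are collected in the Appendix.

Section \ref{SecSetting} states the assumptions. Section \ref{SecReal} gives the
lower bound for nonnegative rates. Section \ref{SecComplex} constructs the complex
rates and bounds their bias. Section \ref{SecSample} derives the sample sizes.
Section \ref{SecImpl} describes the implementation, including logistic regression,
and Section \ref{SecConclusion} concludes.

\section{Linear Prediction with Analytic Loss}\label{SecSetting}

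A sample is a pair $z=(X,y)$, where $X$ is a real $d\times k$ matrix, and the cost
is $l(\theta,z)=L(X^T\theta,y)$. The usual linear model has $k=1$. Larger $k$ allows
several outputs and L2 regularization. Writing $\phi(s,y)$ for the gradient of $L$
in $s$, we have
\[ g(\theta,z)=X\phi(X^T\theta,y). \]
Let $\|X\|_F^2\le M$, let $\lambda_0>0$ be the smallest eigenvalue of
$\Sigma=E(XX^T)$, and let $\kappa=M/\lambda_0$. To run (\ref{EqSGD}) with complex
rates we need $\phi(\cdot,y)$ to be defined on $\Cx^k$. We assume that for some
$K\ge1$, all $y$, and all $s,s'\in\Cx^k$,
\begin{equation}\label{AGlobal}
|\phi(s,y)-\phi(s',y)|\le K|s-s'|,\qquad
\langle s-s',\phi(s,y)-\phi(s',y)\rangle\ge|s-s'|^2/K,
\end{equation}
and that almost surely
\begin{equation}\label{ALocal}
|\phi(X^T\theta^*,y)|\le K,\qquad
\phi(\cdot,y)\mbox{ is holomorphic on }\{s:|s-X^T\theta^*|<1/K\}.
\end{equation}
Holomorphy is required only near the optimal prediction, and Lemma \ref{LemExtend}
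supplies the extension elsewhere. No model for $y$ given $X$ is assumed. The
assumptions give $\Sigma/K\le A\le K\Sigma$ and $S\le K^2\Sigma$. In particular
$\lambda_0$ is the smallest eigenvalue of $A$ up to a factor $K$. The starting point
$\theta_0$ is deterministic.

\section{Nonnegative Learning Rate}\label{SecReal}

For least squares with $|X|^2=M$, learning rates that stay above $2/M$ make SGD
diverge \citep{Xu11}. Our first result covers every schedule below this threshold,
monotone or not, and every way of averaging that does not look at the data.

\begin{theorem}\label{ThmLower}
For each $\kappa\ge2$ there is a problem satisfying (\ref{AGlobal}) and
(\ref{ALocal}), with $d=2$, $k=1$, $K=5$, $M/\lambda_0=\kappa$, $S=A$ and
$\|\Delta_0\|_A=1$, for which the following holds. Let
$1\le n\le(\kappa-1)^2/128$, let $\gamma_1,\dots,\gamma_n\in[0,2/M]$, and let
$\bar\theta$ be a convex combination of $\theta_0,\dots,\theta_n$. The rates and
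weights may be random and may depend on the problem and on $n$, provided they are
jointly independent of the samples. Then
\[ E\|\bar\Delta\|_A^2\ge2^{-30}\min\left\{1,\frac{(\kappa-1)^2}{n^2}\right\}. \]
\end{theorem}

In this problem $\tr(A^{-1}S)=2$. Hence for $\kappa\le n\ll\kappa^2$ the error
exceeds its asymptotic value $2/n$ by a factor of order at least $\kappa^2/n$.

The example has a steep direction and a flat one. To forget the starting point in
the flat direction, the rates must add up to about $\kappa/M$. Rates of this size
keep the steep coordinate fluctuating. The third derivative of the loss turns the
fluctuation into a drift along the flat direction. This drift has the same sign at
all times, so averaging does not remove it.

\section{Complex Learning Rate}\label{SecComplex}

From now on $\gamma_t=\gamma W_t$. Here $\gamma>0$ is constant, and the
\emph{multipliers} $W_t$ are independent copies of a bounded variable $W$,
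independent of the samples. Suppose that
\begin{equation}\label{EqMoments}
EW=1,\qquad EW^j=0\quad\mbox{for all }j\ge2 .
\end{equation}
If $F$ is holomorphic on a large enough ball around $\theta^*$, its Taylor series
gives
\begin{equation}\label{EqIdea}
E\,F\big(\theta^*-\gamma Wg(\theta^*,z)\big)
=F(\theta^*)-\gamma F'(\theta^*)\,Eg(\theta^*,z)=F(\theta^*).
\end{equation}
Thus a step from $\theta^*$ does not change the mean of any holomorphic function.
If we could take $F$ to be the result of the following $t$ steps, we would get
$E\theta_{t+1}=E\theta_t=\cdots=\theta^*$ for the trajectory started at $\theta^*$.

No real variable satisfies (\ref{EqMoments}). Among the complex ones we want $\re W$
close to $1$, since $E(\re W)^2$ will multiply the variance of the output. Fix
$0<\varepsilon\le1/4$. Let $U$ equal $1$ with probability $1-\varepsilon$ and be
uniform on $[0,1]$ otherwise.

\begin{lemma}\label{LemW}
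There is a complex random variable $Z$, independent of $U$ and with
$|Z|\le2/\varepsilon$, such that $W=UZ$ satisfies (\ref{EqMoments}) and
$E(\re W)^2\le1+7\varepsilon$.
\end{lemma}
\begin{proof}
Let $m_j=\re(1+i)^j$ and $\nu=9\varepsilon^3$. Since
$2\sum_{j\ge3}(\sqrt2\varepsilon)^j\le\nu$, the function
\begin{equation}\label{EqDensity}
\frac1{2\pi}\Big(1-\frac2\nu\sum_{j\ge3}m_j\varepsilon^j\cos j\alpha\Big)
\end{equation}
is a probability density on $[0,2\pi]$. With probability $1/(1+\nu)$ let $V=1\pm i$,
with a fair sign. Otherwise let $V=e^{i\alpha}/\varepsilon$, with $\alpha$ drawn from
(\ref{EqDensity}). The $j$th moment of the first component is $m_j$. That of the
second is $0$ for $j=1,2$ and $-m_j/\nu$ for $j\ge3$. As $m_1=1$ and $m_2=0$, we get
$EV=1/(1+\nu)$ and $EV^j=0$ for $j\ge2$.

Put $Z=(1+\nu)V/(1-\varepsilon/2)$. Then $|Z|\le2/\varepsilon$, (\ref{EqMoments})
holds, and
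\[ E(\re W)^2=(1+9\varepsilon^3)\Big(1+\frac{9\varepsilon}2\Big)
\frac{1-2\varepsilon/3}{(1-\varepsilon/2)^2}
\le\Big(1+\frac{9\varepsilon}{16}\Big)\Big(1+\frac{9\varepsilon}2\Big)
\Big(1+\frac\varepsilon2\Big)\le1+7\varepsilon.\qedhere \]
\end{proof}

We call this $W$ the \emph{complex multiplier}. For comparison we also use the
\emph{real multiplier} $W=UZ$ with $Z=1/(1-\varepsilon/2)$. It is nonnegative, and
it has all the properties in Lemma \ref{LemW} except the vanishing of the higher
moments. Unless stated otherwise, $c$ and $C$ denote positive constants that depend
only on $K$ and $\varepsilon$ and may change from line to line. They do not depend on
$d$, $k$ or $\kappa$.

\begin{theorem}\label{ThmBias}
Assume (\ref{AGlobal}) and (\ref{ALocal}). With the complex multiplier and
$\gamma M\le c/\log^2(2\kappa)$, for every $t\ge0$,
\[ |E\theta_t-\theta^*|\le e^{-c\gamma\lambda_0t}|\Delta_0|
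+\sqrt\gamma\,\exp\big(-c/\sqrt{\gamma M}\big). \]
\end{theorem}

The theorem does not follow from (\ref{EqIdea}) alone, because step $t$ is
holomorphic only while $|X_t^T\Delta_{t-1}|<1/K$. Bounding this quantity by
$\sqrt M|\Delta_{t-1}|$ would lose a factor $\sqrt d$. Most of the proof goes into
showing that $\Delta_t$ has size $\sqrt\gamma$ in every fixed direction, with
exponential tails.

\section{Sample Size}\label{SecSample}

We discard the first $t_0$ iterates and average the real parts of the others:
\[ \bar\theta=\frac1m\sum_{t=t_0}^{n-1}\re\theta_t,\qquad m=n-t_0. \]
Let $\bar g(\theta)=Eg(\theta,z)$. As in \citet{Xu11}, we split the update into a
linear part and three errors,
\begin{equation}\label{EqDecomp}
W_tg(\theta_{t-1},z_t)=A\Delta_{t-1}+W_t\xi_t^{(1)}+\xi_t^{(2)}+\xi_t^{(3)},
\end{equation}
where
\[ \xi_t^{(1)}=g(\theta^*,z_t),\quad
\xi_t^{(2)}=W_t\big(g(\theta_{t-1},z_t)-\xi_t^{(1)}\big)-\bar g(\theta_{t-1}),\quad
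\xi_t^{(3)}=\bar g(\theta_{t-1})-A\Delta_{t-1}. \]
The leading term of $\sqrt m\,\bar\Delta$ is the sum of independent vectors
\[ G=-\frac1{\sqrt m}\sum_{t=t_0+1}^n(\re W_t)\,A^{-1}\xi_t^{(1)},\qquad
E(GG^T)\le(1+7\varepsilon)A^{-1}SA^{-1}. \]

\begin{theorem}\label{ThmUpper}
Assume (\ref{AGlobal}) and (\ref{ALocal}). Let $n\ge3$, $0\le t_0<n$ and
$\gamma M\le c/\log^2n$. With the complex multiplier, for every $u\in\R^d$,
\begin{equation}\label{EqUpper}
\big\|u^T(\sqrt m\,\bar\Delta-G)\big\|_{L^2}\le C\|u\|_{A^{-1}}
\left(\sqrt{\gamma M}+\frac1{\sqrt{m\gamma\lambda_0}}
+\frac{|\Delta_0|}{\sqrt\gamma}e^{-c\gamma\lambda_0t_0}\right).
\end{equation}
With the real multiplier, if also $\gamma M\le c/\kappa$, the same bound holds after
adding $\sqrt m\,\gamma M$ inside the parentheses.
\end{theorem}

The additional term is the mean of $\xi^{(3)}$. It accounts for the difference
between the two sample sizes below.

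\begin{corollary}\label{CorSample}
Assume (\ref{AGlobal}) and (\ref{ALocal}). Let $0<\delta<1$, $n\ge3$ and
$\ell=\log(n+M|\Delta_0|^2)$. There are $\varepsilon,c_1,C_1>0$, depending only on
$K$ and $\delta$, such that with $t_0=\lfloor\varepsilon n\rfloor$ inequality
(\ref{EqRegion}) holds in each of the following cases:
\begin{enumerate}
\item[(a)] the multiplier is complex, $\gamma=c_1/(M\log^2n)$, and
$n\ge C_1\kappa\,\ell^3$;
\item[(b)] the multiplier is real, $\gamma=c_1/(M\sqrt n)$, and
$n\ge C_1\kappa^2\ell^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\|u\|_{A^{-1}}=1$ and $\sigma^2=u^TA^{-1}SA^{-1}u$, so that $\sigma^2\le K^3$.
If $\varrho$ is the bound given by Theorem \ref{ThmUpper}, then
\[ nE(u^T\bar\Delta)^2\le\frac{(\sqrt{1+7\varepsilon}\,\sigma+\varrho)^2}{1-\varepsilon}. \]
Choose $\varepsilon$ so that the right side is at most $\sigma^2+\delta$ whenever
$\varrho\le\varepsilon$. Next take $c_1$ so small that Theorem \ref{ThmUpper} applies
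and that $\sqrt{\gamma M}$, together with $\sqrt m\,\gamma M$ in case (b), contributes
at most $\varepsilon/2$ to $\varrho$. In both cases, for $C_1\ge1$, we have
$n\gamma\lambda_0\ge c_1\sqrt{C_1}\,\ell$ and $|\Delta_0|^2/\gamma\le e^{2\ell}/c_1$.
So the other two terms contribute at most $\varepsilon/2$ when $C_1$ is large.
\end{proof}

The problem in Theorem \ref{ThmLower} has $M|\Delta_0|^2=\kappa$, so (b) is optimal
up to a factor $\log^2\kappa$. The same is true of (a), among all learning rates.
Indeed, take $d=1$, the squared loss, a fair sign $y$ and $\|\Delta_0\|_A=1$. Let
$X=1$ with probability $1/\kappa$ and $X=0$ otherwise, independently of $y$. With
probability $(1-1/\kappa)^n$ the iterate never moves. Hence
$nE\|\bar\Delta\|_A^2\ge n(1-1/\kappa)^n$, and for large $\kappa$ inequality
(\ref{EqRegion}) fails whenever $\kappa\le n\le\frac12\kappa\log\kappa$.

Part (a) controls every direction separately. This cannot in general be achieved by
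imitating the empirical minimizer, whose bias in a fixed direction can dominate its
error until $n$ is of order $d^2$, even for well conditioned inputs. Under tail and
smoothness assumptions different from ours, \citet{Lin24} lower this to $d^{3/2}$
with the jackknife. For well conditioned inputs $\kappa$ is of order $d$.

\section{Implementation}\label{SecImpl}

The derivative of a common loss is holomorphic near the real axis, but it usually
has singularities farther away. We avoid them by clipping the prediction to a
rectangle and continuing linearly.

\begin{lemma}\label{LemExtend}
Let $\Omega=\{s\in\Cx:|\re s|\le B,\ |\im s|\le r\}$, where $B=\infty$ is allowed,
and let $\Pi$ be the projection onto $\Omega$. Let $\psi$ be holomorphic near
$\Omega$, with $0<\mu\le\re\psi'\le\beta$ and $|\im\psi'|\le\re\psi'$ on $\Omega$.
Then
\[ \phi(s)=\psi(\Pi s)+\beta(s-\Pi s) \]
satisfies (\ref{AGlobal}) for every $K\ge\max(3\beta,2/\mu)$.
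\end{lemma}
\begin{proof}
Both $\Pi$ and $I-\Pi$ are $1$-Lipschitz and $|\psi'|\le\sqrt2\beta$, which gives the
first inequality. Off the lines containing the sides of $\Omega$, the real Jacobian
of $\phi$ is $\psi'(\Pi s)P+\beta(I-P)$, where $P$ is diagonal with entries $0$ or
$1$. Write $\psi'(\Pi s)=a+ib$. In all four cases the quadratic form of the Jacobian
is at least $a|v|^2-|b||v_1v_2|\ge\mu|v|^2/2$. Integration along segments, and
continuity, give the second inequality.
\end{proof}

For logistic regression with $y\in\{0,1\}$ we have $\psi(s)=(1+e^{-s})^{-1}-y$ and
$\psi'(s)=1/(4\cosh^2(s/2))$. Take $r=\pi/4$. On $\Omega$,
\[ |\arg\cosh(s/2)|\le|\im s|/2,\qquad
|\cosh(s/2)|^2=\cosh^2(\re s/2)-\sin^2(\im s/2), \]
so the lemma applies with $\mu=e^{-B}/6$ and $\beta=1/3$. Suppose $B$ is chosen with
$|X^T\theta^*|\le B-1$ almost surely. Then the modified loss has the same $\theta^*$,
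$A$ and $S$ as the logistic loss, and our results hold with $K=12e^B$. The penalty
$\frac\lambda2|\theta|^2$ is included by appending the columns of $\sqrt\lambda I$ to
$X$ and letting $\phi$ be the identity on the new coordinates. This adds $\lambda d$
to $M$ and $\lambda$ to $\lambda_0$. The same $K$ works, because
$\lambda|\theta^*|^2\le2\log2$.

The multiplier is cheap to draw. For small $\varepsilon$ it is usually a fixed
multiple of $1\pm i$. The series in (\ref{EqDensity}) is a sum of geometric series
and the density is at most $1/\pi$, so rejection sampling takes two trials on
average. The sparse averaging scheme of \citet{Xu11} rests on algebraic identities
that remain valid over $\Cx$. So the number of arithmetic operations per sample is
still proportional to the number of non-zero features, and the memory doubles.

\section{Conclusion}\label{SecConclusion}

On a non-quadratic loss, tuning a stable nonnegative schedule cannot bring ASGD into
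its asymptotic region before order $\kappa^2$ samples in the worst case. A constant
rate with a random complex multiplier does so after $\kappa$ samples, up to
logarithms. The lower bound does not cover negative rates, rates above $2/M$, or rates
and weights adapted to the data. The upper bounds need analyticity, which excludes the
hinge and squared hinge losses. We have not optimized the constants and have run no
experiments, so the practical value of complex rates remains to be tested.

\begin{thebibliography}{99}\small

\bibitem[Aida and Stroock(1994)]{Aida94}
S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic
Sobolev inequalities. \emph{Mathematical Research Letters}, 1:75--86, 1994.

\bibitem[Alpay and Battaglia(2026)]{Alpay26}
N.~Alpay and E.~Battaglia. Complex stochastic gradient descent and directional bias
in reproducing kernel Hilbert spaces. arXiv:2604.23017, 2026.

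\bibitem[Bach and Moulines(2011)]{Bach11}
F.~Bach and E.~Moulines. Non-asymptotic analysis of stochastic approximation
algorithms for machine learning. In \emph{NIPS}, 2011.

\bibitem[Bach and Moulines(2013)]{Bach13}
F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with
convergence rate $O(1/n)$. In \emph{NIPS}, 2013.

\bibitem[Boucheron et~al.(2013)]{Boucheron13}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford
University Press, 2013.

\bibitem[Castella et~al.(2009)]{Castella09}
F.~Castella, P.~Chartier, S.~Descombes, and G.~Vilmart. Splitting methods with complex
times for parabolic equations. \emph{BIT Numerical Mathematics}, 49:487--508, 2009.

\bibitem[Chen et~al.(2026)]{Chen26}
Q.~Chen, S.~Ding, and C.~Fang. Accelerating single-pass SGD for generalized linear
prediction. arXiv:2603.01951, 2026.

\bibitem[Dieuleveut et~al.(2020)]{Dieuleveut20}
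A.~Dieuleveut, A.~Durmus, and F.~Bach. Bridging the gap between constant step size
stochastic gradient descent and Markov chains. \emph{Annals of Statistics},
48(3):1348--1382, 2020.

\bibitem[Emmanouilidis et~al.(2026)]{Emmanouilidis26}
K.~Emmanouilidis, E.-V. Vlatakis-Gkaragkounis, and R.~Vidal. Shuffling the data,
stretching the step-size: Sharper bias in constant step-size SGD. arXiv:2604.10373,
2026.

\bibitem[Fang et~al.(2018)]{Fang18}
Y.~Fang, J.~Xu, and L.~Yang. Online bootstrap confidence intervals for the stochastic
gradient descent estimator. \emph{Journal of Machine Learning Research}, 19, 2018.

\bibitem[Frostig et~al.(2015)]{Frostig15}
R.~Frostig, R.~Ge, S.~M. Kakade, and A.~Sidford. Competing with the empirical risk
minimizer in a single pass. In \emph{COLT}, 2015.

\bibitem[Gadat and Panloup(2023)]{Gadat23}
S.~Gadat and F.~Panloup. Optimal non-asymptotic analysis of the Ruppert--Polyak
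averaging stochastic algorithm. \emph{Stochastic Processes and their Applications},
156:312--348, 2023.

\bibitem[Hassibi et~al.(1996)]{Hassibi96}
B.~Hassibi, A.~H. Sayed, and T.~Kailath. $H^\infty$ optimality of the LMS algorithm.
\emph{IEEE Transactions on Signal Processing}, 44(2):267--280, 1996.

\bibitem[Jain et~al.(2018)]{Jain18}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, and A.~Sidford. Parallelizing
stochastic gradient descent for least squares regression: Mini-batching, averaging,
and model misspecification. \emph{Journal of Machine Learning Research}, 18, 2018.

\bibitem[Jiang and Pananjady(2026)]{Jiang26}
L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex optimization: Can we
improve upon sample-average and robust stochastic approximation? arXiv:2603.25657,
2026.

\bibitem[Li et~al.(2022)]{Li22}
C.~J. Li, W.~Mou, M.~J. Wainwright, and M.~I. Jordan. ROOT-SGD: Sharp nonasymptotics
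and asymptotic efficiency in a single algorithm. In \emph{COLT}, 2022.

\bibitem[Lin et~al.(2024)]{Lin24}
L.~Lin, F.~Su, W.~Mou, P.~Ding, and M.~J. Wainwright. When is it worthwhile to
jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

\bibitem[Lorraine et~al.(2022)]{Lorraine22}
J.~Lorraine, D.~Acuna, P.~Vicol, and D.~Duvenaud. Complex momentum for optimization
in games. In \emph{AISTATS}, 2022.

\bibitem[Polyak and Juditsky(1992)]{Polyak92}
B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by
averaging. \emph{SIAM Journal on Control and Optimization}, 30(4):838--855, 1992.

\bibitem[Sheshukova et~al.(2024)]{Sheshukova24}
M.~Sheshukova, D.~Belomestny, A.~Durmus, E.~Moulines, A.~Naumov, and S.~Samsonov.
Nonasymptotic analysis of stochastic gradient descent with the Richardson--Romberg
extrapolation. arXiv:2410.05106, 2024.

\bibitem[Stefanski(1989)]{Stefanski89}
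L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with
application to measurement error models. \emph{Communications in Statistics, Theory
and Methods}, 18:4335--4358, 1989.

\bibitem[Tropp(2011)]{Tropp11}
J.~A. Tropp. Freedman's inequality for matrix martingales. \emph{Electronic
Communications in Probability}, 16:262--270, 2011.

\bibitem[Xu(2011)]{Xu11}
W.~Xu. Towards optimal one pass large scale learning with averaged stochastic
gradient descent. arXiv:1107.2490, 2011.

\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof (Theorem \ref{ThmLower})]
Let $\rho=1/(\kappa-1)$ and $X=(e,\sqrt\rho)^T$, where $e$ and $y$ are independent
fair signs. On the real axis let
\[ \phi(s,y)=s+\chi(s)-y,\qquad\chi(s)=\tfrac12\big(\sqrt{1+s^2}-1\big). \]
For $|\im s|\le1/2$ we have $\re(1+s^2)>0$ and $|1+s^2|^2-|s|^4=1+2\re s^2>0$. So
$\chi$ is holomorphic there and $|\chi'|\le1/2$. Lemma \ref{LemExtend}, with
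$B=\infty$, $r=\mu=1/2$ and $\beta=3/2$, extends $\phi$ with $K=5$. We have
$\theta^*=0$, $A=S=\Sigma=\mathrm{diag}(1,\rho)$ and $M=1+\rho$, so
$M/\lambda_0=\kappa$.

By conditioning we may take the rates and weights to be deterministic. Note that
$\gamma_t\le2$, and that $n\ge1$ forces $\rho\le1/8$. Write
$\theta_t=(\alpha_t,-\beta_t/\sqrt\rho)^T$ and start from $\alpha_0=0$, $\beta_0=1$.
With $s_t=e_t\alpha_{t-1}-\beta_{t-1}$,
\[ \alpha_t=\alpha_{t-1}-\gamma_te_t(s_t+\chi(s_t)-y_t),\qquad
\beta_t=\beta_{t-1}+\rho\gamma_t(s_t+\chi(s_t)-y_t). \]
Let $v_t=E\chi(\alpha_t)$. Since $\chi$ is even and convex, averaging over $e_t$ gives
$E\chi(s_t)\ge v_{t-1}$. Hence
\begin{equation}\label{EqBeta}
E\beta_t\ge(1-\rho\gamma_t)E\beta_{t-1}+\rho\gamma_tv_{t-1}.
\end{equation}

To bound $v_t$ from below, write $\alpha_t=\zeta_t+\gamma_te_ty_t$, where $\zeta_t$
does not involve $y_t$. We have $\chi''\ge1/64$ on $[-3,3]$ and $\chi(1)\ge1/5$.
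Averaging over $y_t$ and using Markov's inequality,
\[ v_t\ge E\chi(\zeta_t)+\frac{\gamma_t^2}{128}P(|\zeta_t|\le1)
\ge\Big(1-\frac{5\gamma_t^2}{128}\Big)E\chi(\zeta_t)+\frac{\gamma_t^2}{128}. \]
As $|\chi'|\le1/2$, the average of $\zeta_t$ over $e_t$ is
$(1-\tau\gamma_t)\alpha_{t-1}$ for some $\tau\in[1/2,3/2]$. Also
$\chi(as)\ge a^2\chi(s)$ for $0\le a\le1$. Jensen's inequality therefore gives
$E\chi(\zeta_t)\ge(1-3\gamma_t)_+v_{t-1}$. It follows that $v_t\ge u_t$, where
\[ u_0=0,\qquad u_t=(1-4\gamma_t)_+u_{t-1}+\gamma_t^2/128. \]
By induction $0\le u_t\le1/32$. Summing
$4\gamma_ju_{j-1}\ge\gamma_j^2/128+u_{j-1}-u_j$ over an interval $J$ gives
\begin{equation}\label{EqWindow}
\sum_{j\in J}\gamma_jv_{j-1}\ge\frac1{512}\Big(\sum_{j\in J}\gamma_j^2-4\Big).
\end{equation}

Fix $t\le n$. If $\rho\sum_{j\le t}\gamma_j\le1/2$, then (\ref{EqBeta}) gives
$E\beta_t\ge\prod_{j\le t}(1-\rho\gamma_j)\ge1/2$. Otherwise, since
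$\rho\gamma_j\le1/4$, some interval $J$ ending at $t$ has
$1/4\le\rho\sum_J\gamma_j\le1/2$. Then $\prod_J(1-\rho\gamma_j)\ge1/2$ and
$\sum_J\gamma_j^2\ge1/(16\rho^2n)\ge8$. All terms obtained by iterating
(\ref{EqBeta}) are nonnegative, so (\ref{EqWindow}) gives
\[ E\beta_t\ge\frac\rho2\sum_{j\in J}\gamma_jv_{j-1}\ge\frac1{2^{15}\rho n}. \]
Thus $E\beta_t\ge2^{-15}\min\{1,1/(\rho n)\}$ for all $t\le n$. The same holds for the
convex combination $\bar\beta$, and $E\|\bar\Delta\|_A^2\ge(E\bar\beta)^2$.
\end{proof}

We now prepare for Theorems \ref{ThmBias} and \ref{ThmUpper}. We may assume that
$\phi(\cdot,y)$ is $C^1$ as a map of $\R^{2k}$. To see this, convolve it with a smooth
radial probability density supported in a ball of radius less than $1/(2K)$. This
preserves (\ref{AGlobal}). By the mean value property it leaves $\phi$ unchanged within
distance $1/(2K)$ of $X^T\theta^*$. So $g(\theta^*,z)$ and $A$ are unchanged, and the
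assumptions hold with $2K$ in place of $K$. The arguments below do not use that $\phi$
is a gradient away from $X^T\theta^*$. As the radius tends to zero, each $\theta_t$
converges uniformly, so the bounds pass to the limit.

We write $\phi'$ for the real Jacobian and omit $y$. Let $s^*=X^T\theta^*$. Then
$\phi'(s^*)$ is complex linear and $A=E(X\phi'(s^*)X^T)$. The Schwarz lemma for
$|s|<1/K$, and the bound $\|\phi'\|\le K$ for larger $s$, give
\begin{equation}\label{EqSchwarz}
\|\phi'(s^*+s)-\phi'(s^*)\|\le2K^2|s|\qquad\mbox{for all }s\in\Cx^k.
\end{equation}

Let $\F_t$ be generated by $(z_j,Z_j,U_j)_{j\le t}$, and let $E_t=E(\cdot\,|\F_t)$. Put
\[ R=2/\varepsilon,\qquad\eta=\gamma M,\qquad p=c_0/\sqrt\eta. \]
In the lemmas below, $W$ is either multiplier unless specified, and we assume
\begin{equation}\label{EqStanding}
p\ge8,\qquad1\le n\le e^{p/5}.
\end{equation}
Here $c_0>0$ is sufficiently small in terms of $K$ and $\varepsilon$. The constants
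$c,C$ in the lemmas do not depend on $c_0$. Since $\eta=c_0^2/p^2$, we may take $\eta$
as small as we need. For each fixed $t$ the iterates and their first derivatives are
bounded random variables, so all moments below are finite.

\begin{lemma}\label{LemContract}
Let $v_t$ be the difference of two trajectories that use the same samples and
multipliers. Then
\[ E_{t-1}|v_t|^2\le|v_{t-1}|^2-\frac\gamma K\|v_{t-1}\|_\Sigma^2
\le\Big(1-\frac{\gamma\lambda_0}K\Big)|v_{t-1}|^2. \]
\end{lemma}
\begin{proof}
Expand the square. By $EW=1$ and (\ref{AGlobal}), the cross term has conditional mean
at most $-2\gamma\|v_{t-1}\|_\Sigma^2/K$. The last term has conditional mean at most
$\gamma\eta R^2K^2\|v_{t-1}\|_\Sigma^2$, and $\eta R^2K^3\le1$.
\end{proof}

The next lemma bounds the response of the linearized recursion to all inputs at once.
For positive rates, a deterministic inequality of this kind underlies the $H^\infty$
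analysis of least mean squares \citep{Hassibi96}. Here single steps can expand, and we
use the matrix Freedman inequality \citep[Theorem 1.2]{Tropp11}. It states that
symmetric $N\times N$ martingale differences with $\|Y_t\|\le b$ satisfy
\[ P\Big(\exists t:\ \lambda_{\max}\Big(\sum_{s\le t}Y_s\Big)\ge x,\
\Big\|\sum_{s\le t}E_{s-1}Y_s^2\Big\|\le\sigma^2\Big)
\le N\exp\Big(-\frac{x^2/2}{\sigma^2+bx/3}\Big). \]

\begin{lemma}\label{LemEnergy}
Let $H_t$ be real linear maps of $\Cx^k$, determined by $\F_{t-1}$ and $z_t$, with
$\|H_t\|\le K$ and $\langle q,H_tq\rangle\ge|q|^2/K$. Let $\omega_0\in\Cx^d$ be fixed
and let $\omega_t\in\Cx^k$ be $\F_t$-measurable, all of norm at most $1$. For
$h=(h_0,\dots,h_n)\in\R^{n+1}$ define
\[ D_0h=\sqrt\gamma\,\omega_0h_0,\qquad
D_th=D_{t-1}h-\gamma X_t\big(W_tH_tX_t^TD_{t-1}h+\omega_th_t\big). \]
Define symmetric matrices $N_t$ by
\[ h^TN_th=\frac{|D_th|^2}\gamma+\frac1K\sum_{s<t}\|D_sh\|_\Sigma^2, \]
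and let $\Lambda=\max_{t\le n}\|N_t\|$. Then $P(\Lambda>15K)\le e^{-c/\eta}$ and
$\|\Lambda\|_{L^{2p}}\le C$.
\end{lemma}
\begin{proof}
Regard $Q_t=X_t^TD_{t-1}$ as a real $2k\times(n+1)$ matrix, and write $q=Q_th$. Define
the symmetric matrix $B_t$ by $h^TB_th=-2\langle q,W_tH_tq\rangle+|q|^2/K$. For small
$\eta$,
\begin{align*}
\frac{|D_th|^2-|D_{t-1}h|^2}\gamma
&\le-2\langle q,W_tH_tq\rangle+\frac{|q|^2}{2K}+2Kh_t^2+2\eta(R^2K^2|q|^2+h_t^2)\\
&\le h^TB_th+3Kh_t^2.
\end{align*}
Since $W_t$ has mean one and is independent of $(H_t,Q_t)$ and $\F_{t-1}$, we have
$h^T(E_{t-1}B_t)h\le-\|D_{t-1}h\|_\Sigma^2/K$. With $Y_t=B_t-E_{t-1}B_t$ we conclude
that
\begin{equation}\label{EqN}
N_t\le N_s+3KI+\sum_{s<j\le t}Y_j\qquad(s<t).
\end{equation}
Now $B_t=Q_t^T\Gamma_tQ_t$ with $\Gamma_t$ symmetric and $\|\Gamma_t\|\le C$, and
$\|Q_t\|^2\le\eta\|N_{t-1}\|$. Therefore
\begin{equation}\label{EqY}
\|Y_t\|\le C\eta\|N_{t-1}\|,\quad
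E_{t-1}Y_t^2\le C\eta\|N_{t-1}\|E_{t-1}(Q_t^TQ_t),\quad
\sum_{j\le t}E_{j-1}(Q_j^TQ_j)\le KN_t.
\end{equation}

Let $L_j=3K5^j$. Let $\tau_j$ be the first $t\le n$ with $\|N_t\|>L_j$, or $\infty$ if
there is none. We have $\|N_0\|\le1$, and $\|N_t\|\le2\|N_{t-1}\|+3K$ by (\ref{EqN})
and (\ref{EqY}). So $\|N_t\|\le3L_j$ for $t\le\min(\tau_j,n)$. If $\tau_{j+1}\le n$,
then (\ref{EqN}) shows that the martingale with increments
$Y_t\mathbf1\{\tau_j<t\le\tau_{j+1}\}$ attains a largest eigenvalue of at least
$5L_j-3L_j-3K\ge L_j$. By (\ref{EqY}), its increments have norm at most $C\eta L_j$
and its predictable variation has norm at most $C\eta L_j^2$. Freedman's inequality,
conditionally on $\F_{\tau_j}$, gives
\[ P(\tau_{j+1}\le n)\le(n+1)e^{-c/\eta}P(\tau_j\le n). \]
Since $1/\eta=p^2/c_0^2$, by (\ref{EqStanding}) the factor $n+1$ is absorbed by halving
$c$. Thus $P(\Lambda>L_j)\le e^{-cj/\eta}$. The case $j=1$ is the first claim. For
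small $c_0$ we have $5^{2p}e^{-c/\eta}\le1/2$, and so
$E\Lambda^{2p}\le\sum_{j\ge0}L_{j+1}^{2p}e^{-cj/\eta}\le2(15K)^{2p}$.
\end{proof}

Setting $U_t=0$ removes sample $t$ from the run. For this reason derivatives in $U$
control the fluctuations caused by the samples as well as by the multipliers. The
passage from the variance to higher moments is standard \citep{Aida94}.

\begin{lemma}\label{LemPoincare}
Let $F$ be a bounded real function of $(z_t,Z_t,U_t)_{t\le n}$ that is $C^1$ in
$(U_1,\dots,U_n)\in[0,1]^n$, with bounded gradient $\nabla F$ in these variables.
Suppose that $F$ does not depend on $(z_t,Z_t)$ when $U_t=0$. Then for $q\ge2$,
\[ \|F-EF\|_{L^q}\le q\,\varepsilon^{-1/2}\|\nabla F\|_{L^q}. \]
\end{lemma}
\begin{proof}
The Efron--Stein inequality \citep[Theorem 3.1]{Boucheron13} states that
$\mathrm{Var}\,F\le\sum_tE(F-F_t)^2$ whenever $F_t$ does not depend on the $t$th of
the independent arguments. Take $F_t=F|_{U_t=0}$. The law of $U_t$ dominates
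$\varepsilon$ times Lebesgue measure on $[0,1]$, so
\[ (F-F_t)^2\le\int_0^1(\partial_tF)^2\big|_{U_t=u}\,du
\le\varepsilon^{-1}E_{U_t}(\partial_tF)^2. \]
Hence $\mathrm{Var}\,F\le\varepsilon^{-1}E|\nabla F|^2$. For $q>2$, assume $EF=0$ and
apply this inequality to both $F$ and $|F|^{q/2}$. Using
$(E|F|^{q/2})^2\le EF^2\,E|F|^{q-2}$ and H\"older's inequality, we get
\[ \|F\|_{L^q}^q\le\varepsilon^{-1}(1+q^2/4)\,\|F\|_{L^q}^{q-2}\,
\|\nabla F\|_{L^q}^2.\qedhere \]
\end{proof}

To compute such gradients, write $Z_j\phi(X_j^T\theta_{j-1})=a_j\omega_j$ with
$a_j\ge0$ and $|\omega_j|=1$. Use Lemma \ref{LemEnergy} with these $\omega_j$, with
$\omega_0=0$, and with $H_j=\phi'(X_j^T\theta_{j-1})$. From now on $D_t$ and $\Lambda$
refer to this choice. If $\mathbf e_j$ is the $j$th coordinate vector, the chain rule
gives
\begin{equation}\label{EqChain}
\partial\theta_t/\partial U_j=a_jD_t\mathbf e_j.
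\end{equation}

\begin{lemma}\label{LemDirection}
Let $t\le n$ and $|\Delta_0|\le\sqrt\gamma$, and suppose that
$|E\Delta_s|\le2\sqrt\gamma$ for all $s\le t$. Then for $s\le t$, $2\le q\le p$ and
every fixed real matrix $V$ with $d$ rows,
\[ \|V^T\Delta_s\|_{L^q}\le Cq\sqrt\gamma\,\|V\|_F. \]
Moreover $a=\max_{1\le j\le t}a_j$ (zero if $t=0$) satisfies $\|a\|_{L^p}\le C$.
\end{lemma}
\begin{proof}
By Minkowski's inequality in $L^{q/2}$, a bound for real unit vectors $v$ implies the
same bound, multiplied by $\|V\|_F$, for matrices. Let $\mu$ be the supremum of
$\|v^T\Delta_s\|_{L^p}$ over such $v$ and $s\le t$. We have
$a_j\le RK(1+|X_j^T\Delta_{j-1}|)$, the matrix $X_j$ is independent of $\Delta_{j-1}$,
and $n^{1/p}\le e$. Hence
\[ \|a\|_{L^p}\le C(1+\sqrt M\mu). \]

We also need a crude bound on higher moments of $a$. Apply Lemma \ref{LemEnergy} a
second time, with
\[ H_j=\int_0^1\phi'(X_j^T\theta^*+uX_j^T\Delta_{j-1})\,du,\qquad
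\omega_0=\frac{\Delta_0}{\sqrt\gamma},\qquad
\omega_j=\frac{W_j\phi(X_j^T\theta^*)}{RK}, \]
and call the resulting objects $D_s'$ and $\Lambda'$. Then $\Delta_s=D_s'h$ for
$h=(1,RK,\dots,RK)$. So $|\Delta_s|^2\le C\gamma n\Lambda'$ and
$a^2\le Cn(1+\Lambda')$, which gives $\|a\sqrt\Lambda\|_{L^{2p}}\le C\sqrt n$.
Splitting according to whether $\Lambda\le15K$, we get
\[ \|a\sqrt\Lambda\|_{L^p}\le\sqrt{15K}\,\|a\|_{L^p}+C\sqrt n\,e^{-c/(2p\eta)}
\le C(1+\sqrt M\mu), \]
because $c/(2p\eta)=cp/(2c_0^2)\ge p$.

Let $F$ be the real or imaginary part of $v^T\Delta_s$. By (\ref{EqChain}),
$|\nabla F|\le a\sqrt{\gamma\Lambda}$. Lemma \ref{LemPoincare} now gives
\[ \|v^T\Delta_s\|_{L^q}\le2\sqrt\gamma+Cq\sqrt\gamma\,(1+\sqrt M\mu)
\qquad(2\le q\le p). \]
For $q=p$ this says $\mu\le Cp\sqrt\gamma+Cc_0\mu$. For small $c_0$ it follows that
$\sqrt M\mu\le Cc_0\le1$, which proves both claims.
\end{proof}

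The hypothesis on the mean is verified by induction on $t$, separately for the two
multipliers. The complex case is the rigorous form of (\ref{EqIdea}).

\begin{lemma}\label{LemMeanComplex}
With the complex multiplier and $\theta_0=\theta^*$, we have
$|E\Delta_t|\le\sqrt\gamma\,e^{-p/2}$ for all $t\le n$.
\end{lemma}
\begin{proof}
Let $t<n$ and suppose that $|E\Delta_s|\le\sqrt\gamma$ for $s\le t$. It is enough to
show that $|E\Delta_{t+1}-E\Delta_t|\le\sqrt\gamma\,e^{-p/2}/n$.

Take one more independent pair $(z_0,W_0)$. Put $\xi=g(\theta^*,z_0)$, so that
$|\xi|\le K\sqrt M$. For $w\in\Cx$ with $|w|\le2R$, let $\theta^*+f_s(w)$ be the
result of steps $1,\dots,s$ from the starting point $\theta^*-\gamma w\xi$. Then
$f_t(0)=\Delta_t$, and $f_t(W_0)$ has the law of $\Delta_{t+1}$.

For small $\eta$ we have $|f_0(w)|\le\sqrt\gamma$. Lemma \ref{LemContract} then gives
$|E(f_s(w)\,|\,z_0)|\le2\sqrt\gamma$ for $s\le t$. By Lemma \ref{LemDirection},
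applied conditionally on $z_0$, for each $w$ and each $s<t$,
\[ \|X_{s+1}^Tf_s(w)\|_{L^p}\le Cp\sqrt\eta=Cc_0\le e^{-2}/(2K). \]
Let $\mathcal G$ be the event that, for all $s<t$, the average of
$|X_{s+1}^Tf_s(w)|^p$ over the disc $|w|\le2R$ is at most $(2K)^{-p}/(4n^2)$. This
event does not involve $W_0$. By Fubini's theorem and Markov's inequality,
$P(\mathcal G^c)\le4n^3e^{-2p}$.

We claim that on $\mathcal G$, for each $s\le t$, the function $f_s$ is holomorphic in
$|w|<R_s=R(2-s/n)$. This is clear for $s=0$. Suppose it holds for some $s<t$. Then
$|X_{s+1}^Tf_s|^p$ is subharmonic in that disc. If $|w|<R_{s+1}$, the sub-mean value
inequality on the disc of radius $R/n$ around $w$ gives
$|X_{s+1}^Tf_s(w)|\le1/(2K)$. By (\ref{ALocal}), $f_{s+1}$ is holomorphic in
$|w|<R_{s+1}$, which proves the claim.

Let $\dot f$ be the derivative of $f_t$ at $0$ along the real axis. It exists both on
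and off $\mathcal G$, and it equals $-\gamma J\xi$, where $J$ is the real Jacobian at
$\theta^*$ of the composition of steps $1,\dots,t$. Since $J$ is independent of $\xi$
and $E\xi=0$, we have $E\dot f=0$. Hence $T=f_t(W_0)-f_t(0)-\dot f$ satisfies
$ET=E\Delta_{t+1}-E\Delta_t$.

On $\mathcal G$ the Taylor series of $f_t$ converges uniformly on $|w|\le R$, because
$R_t>R$. Integrating it over $W_0$ and using (\ref{EqMoments}) gives
$E(T\mathbf1_{\mathcal G})=0$. Lemma \ref{LemContract}, with Fatou's lemma for
$\dot f$, gives $\|T\|_{L^2}\le(R+1)\gamma K\sqrt M\le\sqrt\gamma/2$. Therefore
\[ |ET|\le\|T\|_{L^2}P(\mathcal G^c)^{1/2}\le\sqrt\gamma\,n^{3/2}e^{-p}
\le\sqrt\gamma\,e^{-p/2}/n, \]
where the last step uses (\ref{EqStanding}).
\end{proof}

\begin{lemma}\label{LemMeanReal}
With the real multiplier, $\theta_0=\theta^*$ and $\eta\kappa\le c$, we have
$|E\Delta_t|\le\sqrt\gamma$ and $\|E\xi_t^{(3)}\|_{\Sigma^{-1}}\le C\eta$ for
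$1\le t\le n$.
\end{lemma}
\begin{proof}
Suppose that $|E\Delta_s|\le\sqrt\gamma$ for $s<t$. By (\ref{EqSchwarz}), and by Lemma
\ref{LemDirection} applied conditionally on $X_t$, every $v\in\Cx^d$ satisfies
\[ |\langle v,E\xi_t^{(3)}\rangle|\le C\,E\big(|X_t^Tv|\,|X_t^T\Delta_{t-1}|^2\big)
\le C\eta\|v\|_\Sigma. \]
This is the second claim, and it implies $|E\xi_t^{(3)}|\le C\eta\sqrt M$. Let
$b=E\Delta_{t-1}$. Then $E\Delta_t=b-\gamma(Ab+E\xi_t^{(3)})$ and
$|Ab|\le K\sqrt M\|b\|_\Sigma$. Hence
\begin{align*}
|E\Delta_t|^2&\le|b|^2-\frac{2\gamma}K\|b\|_\Sigma^2+C\gamma\eta\|b\|_\Sigma
+C\gamma\eta\big(\|b\|_\Sigma^2+\eta^2\big)\\
&\le\Big(1-\frac{\gamma\lambda_0}K\Big)|b|^2+C\gamma\eta^2.
\end{align*}
Since $|b|^2\le\gamma$ and $\gamma\lambda_0=\eta/\kappa$, this is at most $\gamma$ when
$\eta\kappa\le c$.
\end{proof}

The constant $c_0$ is now fixed, and $c,C$ may depend on it.

\begin{proof}[Proof (Theorem \ref{ThmBias})]
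By Lemma \ref{LemContract}, moving the starting point to $\theta^*$ changes $E\theta_t$
by at most $e^{-\gamma\lambda_0t/(2K)}|\Delta_0|$. So let $\theta_0=\theta^*$. By taking
$c$ small in the hypothesis, we can make $p/\log(2\kappa)$ exceed any given constant.
Take $n=\lfloor e^{p/5}\rfloor$. Lemma \ref{LemMeanComplex} covers $t\le n$.

For $t\ge n$, compare $f_t(W_0)$ and $f_t(0)$, defined as in that lemma, by Lemma
\ref{LemContract}. This gives
$|E\Delta_{t+1}-E\Delta_t|\le\sqrt\gamma\,e^{-xt}$, where $x=\eta/(2K\kappa)\le1$.
Since $\sum_{t\ge n}e^{-xt}\le2/(x^2n)$, we obtain for all $t$
\[ |E\Delta_t|\le\sqrt\gamma\,\big(e^{-p/2}+C\kappa^2p^4e^{-p/5}\big)
\le\sqrt\gamma\,e^{-p/10}.\qedhere \]
\end{proof}

\begin{proof}[Proof (Theorem \ref{ThmUpper})]
For small $c$ the hypothesis implies (\ref{EqStanding}). Let $v_t$ be the difference
between the given trajectory and the one started at $\theta^*$. By the Cauchy--Schwarz
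inequality and Lemma \ref{LemContract},
\[ E\Big|\frac1{\sqrt m}\sum_{t=t_0}^{n-1}u^Tv_t\Big|^2
\le\|u\|_{\Sigma^{-1}}^2\sum_{t=t_0}^{n-1}E\|v_t\|_\Sigma^2
\le\frac{K^2}\gamma\|u\|_{A^{-1}}^2\,e^{-\gamma\lambda_0t_0/K}|\Delta_0|^2. \]
This gives the last term of (\ref{EqUpper}), so we may assume $\theta_0=\theta^*$. By
Lemma \ref{LemMeanComplex} or Lemma \ref{LemMeanReal}, Lemma \ref{LemDirection} applies
with $t=n$.

Let $w=A^{-1}u$. Since $\|w\|_\Sigma\le\sqrt K\|u\|_{A^{-1}}$, it suffices to prove the
bound with $\|w\|_\Sigma$ in place of $\|u\|_{A^{-1}}$. Scale so that $\|w\|_\Sigma=1$.
Then $|w|\le\lambda_0^{-1/2}$ and $|u|\le K\sqrt M$. Summing (\ref{EqDecomp}) over
$t_0<t\le n$ gives
\[ I:=\sum_{t=t_0}^{n-1}u^T\Delta_t+\sum_{t=t_0+1}^nW_tw^T\xi_t^{(1)}
=I^{(0)}-I^{(2)}-I^{(3)}, \]
where $I^{(0)}=w^T(\Delta_{t_0}-\Delta_n)/\gamma$ and
$I^{(j)}=\sum_{t=t_0+1}^nw^T\xi_t^{(j)}$. The quantity to be bounded is
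$\|\re I\|_{L^2}/\sqrt m$.

Lemma \ref{LemDirection} gives $\|I^{(0)}\|_{L^2}\le C/\sqrt{\gamma\lambda_0}$. The
$\xi_t^{(2)}$ are martingale differences, so the same lemma gives
\[ E|I^{(2)}|^2\le R^2K^2\sum_{t=t_0+1}^n
E\big(|X_t^Tw|^2|X_t^T\Delta_{t-1}|^2\big)\le Cm\eta. \]

Next, $I^{(3)}=\sum_{t=t_0}^{n-1}r(\theta_t)$, where
$r(\theta)=w^T(\bar g(\theta)-A(\theta-\theta^*))$. Let
$b_t=E_X(|X^Tw|^2|X^T\Delta_t|^2)$, where $E_X$ integrates over an independent copy of
$X$ only. By (\ref{EqSchwarz}) and the Cauchy--Schwarz inequality,
\[ |r'(\theta_t)v|\le C\,E_X\big(|X^Tw|\,|X^T\Delta_t|\,|X^Tv|\big)
\le C\sqrt{b_t}\,\|v\|_\Sigma. \]
Minkowski's inequality and Lemma \ref{LemDirection} with $q=4$ give
$\|b_t\|_{L^2}\le C\eta$. Let $F$ be the real or imaginary part of $I^{(3)}$. By
(\ref{EqChain}), its derivative along a unit vector of $\R^n$ is bounded by
$\sum_t|r'(\theta_t)D_th|$ for some $h$ with $|h|\le a$. Since
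$\sum_{t<n}\|D_th\|_\Sigma^2\le K\Lambda|h|^2$, we get
$|\nabla F|^2\le Ca^2\Lambda\sum_{t=t_0}^{n-1}b_t$. Lemma \ref{LemPoincare} and
H\"older's inequality now give
\[ E|I^{(3)}-EI^{(3)}|^2\le C\|a\|_{L^8}^2\|\Lambda\|_{L^4}
\sum_{t=t_0}^{n-1}\|b_t\|_{L^2}\le Cm\eta. \]

Altogether $\|I-EI\|_{L^2}\le C(\sqrt{m\eta}+1/\sqrt{\gamma\lambda_0})$ for both
multipliers. It remains to bound the mean. For the complex multiplier, the definition
of $I$ and Lemma \ref{LemMeanComplex} give
\[ |EI|\le m|u|\sqrt\gamma\,e^{-p/2}\le K\sqrt\eta. \]
For the real multiplier, Lemma \ref{LemMeanReal} gives
\[ |EI|\le|EI^{(0)}|+|EI^{(3)}|\le C/\sqrt{\gamma\lambda_0}+Cm\eta. \]
Dividing by $\sqrt m$ proves both statements.
\end{proof}

\end{document}
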